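# Optimal Planning Under Time-Dependent Action Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The planning language $\mathcal K^c$ lets the cost of an action depend on the time at which it is executed. Optimal plans are found by unrolling the domain over time, at an effort that grows with the plan length. We show how to avoid this for an explicitly given transition system with $n$ states whose costs, possibly negative, are piecewise polynomials of time. In time $N^{O(\log n)}$, where $N$ is the input size, we compute a description of optimal plans for all plan lengths at once. In particular, a shortest among the cheapest plans can be found without any length bound. Under the Exponential Time Hypothesis, time $N^{o(\log N)}$ is impossible for a plan length given in binary, even with costs $a+bt$. The algorithm rests on a structure theorem, which also covers exponential and hyperbolic discounting: whatever the length, some optimal plan consists of quasi-polynomially many phases, each of which mostly repeats one simple cycle. For linear costs, $n^{\Omega(\log n)}$ phases can be necessary. For conditional plans under full observability and piecewise polynomial costs, admissible planning without a length bound remains decidable, but is PSPACE-complete.

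## 1. Introduction

Eiter, Faber, Leone, Pfeifer, and Polleres (2003) introduced $\mathcal K^c$ for cost-optimal planning under incomplete knowledge. A distinctive feature of this language is that costs may be *dynamic*: a cost declaration can compute with the variable `time`.

Their method needs a plan length $l$ and builds a logic program with one copy of the domain per step. They observe that a loose bound on $l$ makes the search explode. They also observe that increasing $l$ step by step does not in general find a cheapest plan, since a longer plan may always be cheaper. Negative costs and a closer analysis of unbounded plan length are left for future work.

For static costs, the plan length is no real obstacle. Once the state space is given, a cheapest walk of length $l$ is found with $O(\log l)$ min-plus matrix products. For dynamic costs, each step has its own matrix, and repeated squaring fails. We ask whether the dependence on the plan length can still be removed, and at what price. Our contributions are as follows.

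- We prove a structure theorem for all costs under which short walks overtake each other only a bounded number of times. These include piecewise polynomial, exponentially discounted and hyperbolically discounted costs. Some optimal plan consists of quasi-polynomially many periodic phases, regardless of its length (Theorem 3.3).

- For explicit transition systems with piecewise polynomial costs, of any degree and sign, we compute the optimal cost as a function of the plan length in time $N^{O(\log n)}$ (Theorem 4.2). This also yields computable plan length bounds for optimistic and secure planning in $\mathcal K^c$ (Corollary 5.2).

- We show that the price is unavoidable (Theorem 4.3). For linear costs, the running time is optimal up to the constant in the exponent under the Exponential Time Hypothesis. The number of phases is optimal in the same sense unconditionally.

- We consider explicit systems in which nature makes some of the moves and the planner observes them. With piecewise polynomial costs and no length bound, admissible planning is PSPACE-complete (Theorem 6.1).

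Section 2 fixes the setting. Sections 3 and 4 treat structure and complexity, Section 5 applications, and Section 6 conditional plans. Sections 7 and 8 discuss related and future work. The two longest proofs are in the Appendix.

## 2. Short Review of Planning with Action Costs

**Transition systems.** A *transition system* is a finite directed multigraph $(S,E)$ with $n=|S|\ge2$ states, sets of initial and goal states, and a cost function $c_e:\{1,2,\dots\}\to\mathbb R$ for each edge $e$. A walk $w=e_1\cdots e_j$ started at time $t\ge 0$ costs
$$cost_t(w)=\sum_{i=1}^j c_{e_i}(t+i).$$
A *plan* is a walk from an initial state to a goal state, started at time 0. It is *admissible* wrt. $c$ if its cost is at most $c$. We write $cost^*(l)$ for the least cost of a plan of length $l$, or $\infty$ if there is none. A plan of length $l$ with this cost is *optimal*.

**Optimistic and secure plans.** A ground $\mathcal K^c$ problem gives rise to two such systems. In both, an edge is labeled with a set $A$ of actions and costs the sum of their costs.

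- For *optimistic* plans, the states are the knowledge states and the edges are the legal transitions.
- For *secure* (conformant) plans, the states are the nonempty sets $X$ of knowledge states. The initial state is the set of all legal initial states. If every member of $X$ has a legal transition under $A$, then an edge leads from $X$ to the set of all resulting states. A set is a goal state if all its members satisfy the goal.

Conversely, a system with one initial and one goal state has a $\mathcal K^c$ encoding with one fluent per state, one action per edge, `noConcurrency`, and no inertia. Its optimistic and secure plans coincide.

Unlike Eiter et al. (2003), we allow negative costs and put no limit on the integers. The following example shows the behavior that we will establish in general.

**Problem 1 [Replacement Problem]** *A machine is needed for $l$ days. Running the old machine on day $t$ costs $t$. It can be replaced once, which takes one day and costs 100. Running the new machine costs 20 per day.*

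For $l\le32$ it is best to keep the old machine, and $cost^*(l)=l(l+1)/2$. For $l\ge33$, the plan $\texttt{old}^{19}\,\texttt{replace}\,\texttt{new}^{\,l-20}$ is optimal, and $cost^*(l)=20l-110$.

## 3. The Structure of Optimal Plans

Throughout, $m$ is the least power of two with $m\ge n^2$. Thus $m<2n^2$.

### 3.1 Cost Functions

A *sign change* of $f:\mathbb N\to\mathbb R$ is a $t\ge1$ with $\operatorname{sgn}f(t)\ne\operatorname{sgn}f(t-1)$, where signs are in $\{-1,0,1\}$. If $f$ extends to a continuous function with $z$ zeros on $[0,\infty)$, it has at most $2z$ sign changes.

**Definition 3.1** *A transition system has* at most $s$ crossings, *where $s\ge1$, if for any two walks $w,w'$ of the same length at most $m$, the function $t\mapsto cost_t(w)-cost_t(w')$ has at most $s$ sign changes.*

Here are three examples.

- Let the costs be piecewise polynomials of degree at most $d$, with $r$ piece boundaries in total. A difference has at most $rm+1$ polynomial pieces, so $s=(rm+1)(2d+1)$ suffices.
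- Let $c_e(t)=\sum_{j=1}^r a_{ej}\beta_j^t$ with all $\beta_j>0$. A difference has the same form, so it vanishes identically or has fewer than $r$ real zeros. Thus $s=2r$ suffices.
- Let $c_e(t)=a_e/(1+\kappa t)$ with $\kappa>0$. A difference is a rational function with positive denominator and a numerator of degree less than $m$. Thus $s=2m$ suffices.

**Definition 3.2** *A* phase *is a walk $xy^jz$ such that $|x|+|z|\le8n^2$ and either $j=0$ or $y$ is a simple cycle.*

**Theorem 3.3 (Structure of optimal plans)** *Let a transition system have at most $s$ crossings. For every $l$ for which a plan exists, some optimal plan of length $l$ is a concatenation of at most*
$$R=(1+s|E|^2)(2+2sn^4)^{\log_2m}=|E|^2(sn)^{O(\log n)}$$
*phases. The phases begin at times from a set of size at most $R$ that does not depend on $l$.*

The bound does not depend on the magnitude of the costs. The proof has two steps. First, the best walks of length $m$ change only rarely. Second, while they do not change, a best walk of any length has so few distinct factors that it must be periodic.

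### 3.2 Canonical Walks

Fix a linear order on $E$. Order the walks of length $j$ from $u$ to $v$ by $cost_t$, breaking ties lexicographically. The least one, if any exists, is denoted $can(u,v,j,t)$ and called *canonical at time $t$*.

Every factor (contiguous subwalk) of a canonical walk is canonical at the time when it starts. Otherwise, replacing it would give a smaller walk.

An interval of $\mathbb N$ is *stable* if, for all $u,v$, the walk $can(u,v,m,t)$ is the same for all $t$ in the interval. The next proof adapts the doubling argument for parametric shortest paths (Gusfield, 1980; Gajjar & Radhakrishnan, 2019).

**Lemma 3.4** *With at most $s$ crossings, $\mathbb N$ can be partitioned into at most $R$ stable intervals.*

*Proof.* For $k=0,\dots,\log_2m$ we construct a partition $\Pi_k$ such that all walks $can(u,v,2^k,t)$ are constant on each of its intervals. To *cut* at $a$ means to begin a new interval at $a$.

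For $\Pi_0$, cut at all sign changes of $cost_t(e)-cost_t(e')$, for all edges $e,e'$. This gives at most $1+s|E|^2$ intervals.

Given $\Pi_k$, keep its cuts, and for each cut $a>2^k$ also cut at $a-2^k$. This gives at most $2|\Pi_k|$ intervals. As $t$ ranges over one of them, both $t$ and $t+2^k$ stay in fixed intervals of $\Pi_k$. Hence the walks
$$can(u,u',2^k,t)\;can(u',v,2^k,t+2^k),\qquad u'\in S,$$
do not depend on $t$, and $can(u,v,2^{k+1},t)$ is the least of these candidates. Over all $u,v$ there are at most $n^4$ pairs of competing candidates. Cut the interval at the sign changes of their cost differences. The result is $\Pi_{k+1}$, and $|\Pi_{k+1}|\le2(1+sn^4)|\Pi_k|$. □

### 3.3 Periodicity

We need a finite form of the theorem of Morse and Hedlund (1938), and include the standard argument.

**Lemma 3.5** *If a word $w_1\cdots w_L$ with $L>4m$ has at most $m$ distinct factors of length $m$, then $w_{m+1}\cdots w_{L-m}$ has a period $p\le m$.*

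*Proof.* Let $L'=L-m+1$. For $i\le L'$ and $0\le k\le m$, let $f_i^k$ be the factor of length $k$ starting at position $i$, and let $N_k=|\{f^k_i: i\le L'\}|$. Then $1=N_0\le\dots\le N_m\le m$, so $N_k=N_{k+1}$ for some $k<m$.

For this $k$ and $i,j\le L'$, the equality $f_i^k=f_j^k$ implies $f_i^{k+1}=f_j^{k+1}$. It therefore implies $w_i=w_j$ and, if $i,j<L'$, also $f_{i+1}^k=f_{j+1}^k$. Two of $f_1^k,\dots,f_{m+1}^k$ coincide, say $f_a^k=f_{a+p}^k$ with $1\le a,p\le m$. By induction, $w_i=w_{i+p}$ for $a\le i\le L'-p$. □

**Lemma 3.6** *Let $[a,a')$ be stable, and let $w$ be canonical at time $a$ with $4m<|w|\le a'-a$. Then $w=xy^jy'z$, where $|x|=|z|=m$, $j\ge1$, $y$ is a simple cycle, and $y'$ is a proper prefix of $y$.*

*Proof.* Every factor of $w$ of length $m$ is canonical at a time in $[a,a')$, and hence at time $a$. It is therefore determined by its two endpoints, so there are at most $n^2\le m$ such factors.

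Remove the first and the last $m$ edges of $w$. By Lemma 3.5, the remaining middle part has a least period $p\le m$. Let $y$ consist of its first $p$ edges. The middle part is longer than $2p$, so $y$ is a closed walk and all rotations of $y$ occur in it. Each rotation is thus a prefix of a factor of $w$ of length $m$, and so is canonical at time $a$.

Suppose that $y$ is not simple. Then some rotation of $y$ has the form $y_1y_2$, where $y_1$ and $y_2$ are nonempty closed walks at the same state $u$. The walk $y_2y_1$ is also a rotation, so
$$y_1y_2=can(u,u,p,a)=y_2y_1.$$
Commuting words are powers of a common word. Hence $y$ is a proper power, which contradicts the minimality of $p$. □

*Proof of Theorem 3.3.* Replace an optimal plan by the canonical walk with the same endpoints and length. Split it at the cuts of Lemma 3.4. A part of length at most $4m$ is a phase with $j=0$. A longer part is a phase by Lemma 3.6, since $2m+n\le8n^2$. □

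## 4. Computational Complexity

### 4.1 Problem Setting

From now on, costs are *piecewise polynomial*. Each $c_e$ is given by finitely many intervals of time, the last one unbounded, and for each interval by the full list of coefficients of an integer polynomial. All numbers, including plan lengths and cost bounds, are in binary. We write $d$ for the largest degree and $b$ for the largest bit length of a coefficient or interval endpoint.

In this section the transition system is given explicitly, and $N$ is the input size. Plans are output as lists of phases with binary exponents.

The Exponential Time Hypothesis (ETH) of Impagliazzo and Paturi (2001) implies that satisfiability of 3CNFs with $\nu$ variables cannot be decided in time $2^{o(\nu)}$.

**Definition 4.1** *A* cost profile *is a finite list of entries $(l_0,p,J,f)$, where $l_0\in\mathbb N$, $1\le p\le n$, $J\in\mathbb N\cup\{\infty\}$, and $f$ is a polynomial of degree at most $d+1$, such that for every $l$*
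$$cost^*(l)=\min\{f(j):\ (l_0,p,J,f)\text{ is an entry},\ j\in\mathbb N,\ j\le J,\ l=l_0+pj\}.$$

### 4.2 Results

**Theorem 4.2 (Optimal planning for all lengths)** *For an explicit transition system with piecewise polynomial costs, a cost profile can be computed in time $N^{O(\log n)}$. Within the same bound, one can*

*(i) compute an optimal plan of a given length $l$;*

*(ii) compute a shortest among the cheapest plans, over all lengths or over the lengths up to $l$, or find that plan costs are unbounded below;*

*(iii) decide whether an admissible plan of length $l$, of length at most $l$, or of arbitrary length exists.*

*In (i) and (ii), the absence of plans is detected.*

*Proof. Stable intervals:* Carry out the construction of Lemma 3.4, but first cut wherever a function $t\mapsto c_e(t+1)$ enters a new piece. By induction, on each interval of $\Pi_k$ the cost of each canonical walk of length $2^k$ is a single polynomial in $t$. Its degree is at most $d$, and its coefficients have absolute value at most $m(d+1)2^b(m+1)^d$.

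Each comparison on an interval thus adds at most $2d$ cuts, which real root isolation finds in polynomial time. In time $N^{O(\log n)}$ we obtain stable intervals $[t_i,t_{i+1})$, where $0=t_0<\dots<t_r<t_{r+1}=\infty$. By Cauchy's bound on the roots of a polynomial,
$$t_r\le2^{\mathrm{poly}(b,d,\log n)}.\tag{1}$$

*Crossing an interval:* Let $D(v,t)$ be the least cost of a walk of length $t$ from an initial state to $v$, started at time 0. Suppose that $D(\cdot,t_i)$ is known. Ordinary dynamic programming yields $D(\cdot,t)$ for $t_i\le t\le t_i+4m$.

Now let $t_i+4m<t\le t_{i+1}$. Take a canonical walk attaining $D(v,t)$, and apply Lemma 3.6 to its part after time $t_i$. The walk consists of

1. a walk to some state $u$, of length $t_i+m$ and cost $D(u,t_i+m)$;
2. the walk $y^jy'$, where $y=can(u,u,p,t_i+m)$ is a simple cycle of length $p\le n$, and $y'$ is its prefix of some length $\rho<p$, ending in a state $u'$;
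3. the walk $can(u',v,m,t-m)$, which equals $can(u',v,m,t_i)$.

Here $t=t_i+2m+\rho+pj$. There are at most $n^4$ tuples $(u,p,\rho,v)$, and for each of them the short canonical walks are computable in polynomial time.

All steps in parts 2 and 3 start in $[t_i,t_{i+1})$, where every edge cost is a single polynomial. For a fixed tuple, the total cost is therefore a polynomial in $j$ of degree at most $d+1$, obtained by summing powers. Every tuple for which the three parts exist describes actual walks. Hence $D(v,t)$ is the minimum of the applicable polynomials. In particular, for $i<r$ we obtain $D(\cdot,t_{i+1})$ and proceed to the next interval.

By (1), all numbers have polynomial length, so each interval takes polynomial time. The polynomials for goal states $v$, with $j$ shifted to start at 0, are entries of the profile. The individually computed values for goal states are entries with $J=0$. Back pointers give, for each entry and each $j$, a plan of cost $f(j)$ with one phase per interval.

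*Using the profile:* For (i), evaluate the applicable entries. For (ii), restrict each entry to the permitted lengths. Costs are unbounded below iff some entry still has $J=\infty$ and a nonconstant $f$ with negative leading coefficient. Otherwise, the least minimizer of each $f$ is an endpoint of its range or a sign change of $f(j+1)-f(j)$. Among these minimizers, choose one with lexicographically least cost and length. Part (iii) follows from (i) and (ii). □

In particular, on each residue class modulo $\operatorname{lcm}(1,\dots,n)$, the function $cost^*(l)$ is eventually either $\infty$ or a polynomial of degree at most $d+1$.

We now show that neither the running time nor the number of phases can be made polynomial.

**Theorem 4.3 (Lower bounds)** *The following hold for explicit transition systems with a given plan length $l$, even if every cost is a single polynomial with natural coefficients.*

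*(i) Under ETH, admissible planning with linear costs can be decided neither in time $N^{o(\log N)}$ nor in time $N^{O(1)}l^{o(1)}$.*

*(ii) If admissible planning with quadratic costs is in* NP, *then unsatisfiability of 3CNFs with $\nu$ variables can be recognized in nondeterministic time $2^{O(\sqrt\nu)}$.*

*(iii) For infinitely many $n$, there is a solvable instance with $n$ states and linear costs in which every optimal plan needs $n^{\Omega(\log n)}$ phases. Every description of such a plan by nested macros, i.e., by a straight-line grammar, has size $n^{\Omega(\log n)}$.*

The proof is in the Appendix. Part (ii) is evidence that admissible plans have no short, efficiently checkable representation of any kind.

## 5. Applications

### 5.1 Plan Length Bounds for $\mathcal K^c$

The encoding of shortest among the cheapest plans by Eiter et al. (2003, Section 5.1) requires an upper bound on the plan length. With dynamic costs, the number of states is not such a bound, since it may pay to wait. The cost profile supplies one.

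**Proposition 5.1** *Let costs be piecewise polynomial. If a plan admissible wrt. an integer $c$ exists, then one exists of length at most $2^{\mathrm{poly}(b,d,\log n,\log(|c|+2))}$. If a cheapest plan over all lengths exists, then one exists of length at most $2^{\mathrm{poly}(b,d,\log n)}$.*

*Proof.* Consider the profile constructed above. Entries with finite $J$ concern lengths at most $t_r+4m$, which satisfy the bounds by (1).

An entry with $J=\infty$ has $l_0\le t_r+4m+n$. The values $f(0),\dots,f(d+1)$ are costs of plans of length at most $l_0+(d+1)n$, so they are integers with $\mathrm{poly}(b,d,\log n)$ bits. By interpolation, the same holds for the coefficients of $(d+1)!\,f$. Cauchy's bound for $f-c$ now bounds the least $j$ with $f(j)\le c$. Cauchy's bound for $f(j+1)-f(j)$ bounds the least minimizer of $f$. □

**Corollary 5.2** *Consider ground $\mathcal K^c$ problems with evaluated background knowledge and with piecewise polynomial, possibly negative action costs, given as in Section 4.1. Deciding whether an admissible plan of arbitrary length exists is in* PSPACE *for optimistic plans and in* EXPSPACE *for secure plans.*

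*Proof.* With $F$ fluents, the two systems of Section 2 have at most $3^F$ and $2^{3^F}$ states. Their parameters $b$ and $d$ are polynomial in the input size. Guess a plan step by step, up to the length bound of Proposition 5.1, storing only the current state, the time and the accumulated cost. This takes polynomial and exponential space, respectively. Savitch's theorem removes the nondeterminism. □

### 5.2 Calendars and Exceptions

In the traveling salesperson example of Eiter et al. (2003), costs depend on the weekday. More generally, let each edge have a separate piecewise polynomial cost for each residue of $t$ modulo $P$, where $P$ is given in unary. Recording $t\bmod P$ in the state gives a system with $nP$ states, to which Theorem 4.2 applies. Exceptions on individual dates, however distant, are pieces of length one.

## 6. Conditional Plans

Secure plans cannot react to nondeterministic effects. We now consider a planner who observes them.

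Let the states of a transition system be divided into *planner states*, *nature states*, and a single terminal goal state $g$. Every state other than $g$ has an outgoing edge, and the owner of the current state chooses the next edge. A *conditional plan* is a strategy for the planner, depending on the history, under which every play reaches $g$. Its cost is the largest cost of a play. Plays may have different lengths, and no length bound is given.

Let $V(v,t)$ be the infimum of the costs of conditional plans from state $v$ at time $t$. Since costs may be negative and unbounded, it is not evident that $V$ is computable.

**Theorem 6.1 (Complexity of conditional planning)** *Let the system be explicit and the costs piecewise polynomial.*

*(i) For every $v$, the function $V(v,\cdot)$ is eventually equal to a polynomial, to $+\infty$, or to $-\infty$.*

*(ii) Deciding whether a given state has, at time 0, a conditional plan of cost at most $c$ is* PSPACE-*complete. Hardness holds for linear costs with integer coefficients.*

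The proof, in the Appendix, runs strategy improvement with polynomials in place of numbers.

## 7. Related Work

For static costs, the eventual periodicity of optimal walks is the cyclicity theorem of max-plus algebra (Cohen, Dubois, Quadrat, & Viot, 1985). Garoufalidis (2011) proved that the degree of a $q$-holonomic sequence is eventually a quadratic quasi-polynomial. Applied to products of matrices with entries $\sum_e q^{-c_e(t)}$, this gives the eventual form of $cost^*(l)$ for linear costs. Theorem 4.2 covers every degree and every length, and comes with a running time.

Algorithms for minimum-cost paths with time-dependent costs in discrete time take time that grows at least linearly with the horizon (Cai, Kloks, & Wong, 1997; Dean, 2004). Foschini, Hershberger, and Suri (2014) and Thomas et al. (2026) instead study earliest arrival as a function of the start time. The former show that this function can have $n^{\Theta(\log n)}$ pieces. Their optimal routes are simple paths, whereas ours may be exponentially long.

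The closest techniques come from parametric shortest paths. The upper bound $n^{O(\log n)}$ on the number of breakpoints is due to Gusfield (1980), and was extended to polynomial weights by Gajjar and Radhakrishnan (2019). The matching lower bound is due to Carstensen (1983), and was simplified by Mulmuley and Shah (2001). From these constructions, our Appendix borrows the threefold recursion and the representation of digits as displacements. In those works the parameter is constant along a path. Here it advances with every step, and Lemma 3.6 connects the two settings.

Compact plan representations are studied by Bäckström and Jonsson (2012). Reachability games with static signed costs are treated by Brihaye, Geeraerts, Haddad, and Monmege (2017). Our proof of Theorem 6.1 follows the pattern of strategy improvement for such games (Björklund & Vorobyov, 2007), and its hardness part rests on a result of Austin, Bose, and Totzke (2024).

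## 8. Conclusion and Outlook

With piecewise polynomial costs, optimal planning on an explicit state space need not depend on the plan length beyond its number of digits. The price is quasi-polynomial time, and under ETH it must be paid already for linear costs.

Several issues remain. We have not determined the constant in the exponent. For discounted costs we have the structure theorem but no exact algorithm, since the costs of long plans may have exponentially many digits. Finally, our results are theoretical. They suggest answer set encodings that guess phases rather than single steps, and it remains to be seen how these perform.

## Appendix A. Proofs

**Proof of Theorem 4.3:** Let $\phi$ be a 3CNF with $\nu$ variables and $K\ge1$ distinct clauses. Put $k=\lceil\sqrt\nu\rceil$ and $q=2^k$. Pad the variables to $k$ groups of $k$. An assignment then consists of $k$ *digits* from $\{0,\dots,q-1\}$, one for each group. We construct a layered graph in which the starting time selects an assignment.

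*Digit sequences.* Let $U_0$ be the empty word, and define
$$U_h=U_{h-1}\;h^+\;U_{h-1}\;h^-\;U_{h-1}\qquad(1\le h\le k).$$
Let $U$ consist of $K$ copies of $U_k$. Its length is $L=K(3^k-1)$. Each position $i$ of $U$ has a *level* $h(i)$ and a sign $\epsilon_i=\pm1$. Let $L_h$ be the number of positions of level $h$.

For a digit sequence $\mathbf r=(r_1,\dots,r_L)$, define *heights* by $p_0=0$ and $p_i=p_{i-1}+\epsilon_ir_i$, and let $S_h=\sum_{h(i)=h}r_i$. A level is *uniform* if all its positions carry the same digit. The sequence is *consistent* if all levels are uniform. Consistent sequences correspond 1-1 to assignments.

Fix $h<h'$. For a position $i$ of level $h'$, let $i^-$ and $i^+$ be the nearest positions of level $h$ before and after $i$. Each is separated from $i$ by a copy of $U_{h-1}$. If all levels below $h$ are uniform, such a copy leaves the height unchanged, so
$$p_{i^-}=p_{i-1},\qquad p_{i^+-1}=p_i.\tag{2}$$
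Define
$$C_{hh}=L_h\sum_{h(i)=h}r_i^2,\qquad C_{hh'}=C_{h'h}=L_h\sum_{h(i)=h'}\epsilon_i\,\bigl(p_{i^+-1}\,r_{i^+}-p_{i^-}\,r_{i^-}\bigr).$$
These numbers have three properties.

- If levels $1,\dots,h$ are uniform, then $C_{hh'}=S_hS_{h'}$ for all $h'\ge h$. For $h'>h$ this follows from (2), since $L_hr_{i^\pm}=S_h$ and $\epsilon_i(p_i-p_{i-1})=r_i$.
- If level $h$ is not uniform, then $C_{hh}-S_h^2\ge1$. Indeed, this difference is the sum of $(r_i-r_j)^2$ over the pairs $i<j$ of level $h$.
- Always $|C_{hh'}-S_hS_{h'}|\le3L^3q^2$, since $|p_i|\le Lq$.

Put $B=3k^2L^3q^2+1$, and let
$$X=\sum_{h}B^{k-h}S_h,\qquad Y=\sum_{h,h'}B^{2k-h-h'}C_{hh'}.$$
Then $Y-X^2=\sum_{h,h'}B^{2k-h-h'}(C_{hh'}-S_hS_{h'})$. This is 0 if $\mathbf r$ is consistent. Otherwise, let $h$ be the least level that is not uniform. All terms involving a smaller level vanish. The term $(h,h)$ is at least $B^{2(k-h)}$. The other terms have total absolute value at most $(B-1)B^{2(k-h)-1}$. Hence $Y-X^2>0$.

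Consequently, for every integer $\lambda$, the integer
$$Q(\lambda,\mathbf r)=\lambda^2-2\lambda X+Y=(\lambda-X)^2+(Y-X^2)\tag{3}$$
is nonnegative, and it is 0 iff $\mathbf r$ is consistent and $\lambda=X$. Since $0\le S_h<B$, we have $0\le X<B^k$, and distinct consistent sequences have distinct values of $X$.

*The graph $H$.* The states of $H$ are triples $(i,p,\varphi)$, where $0\le i\le L$, $|p|\le iq$, and $\varphi$ consists of two bits. For each digit $r$, an edge of *layer* $i$ leads from $(i-1,p,\varphi)$ to $(i,p+\epsilon_ir,\varphi')$.

Within the $j$-th copy of $U_k$, the first bit records whether some digit read so far in that copy satisfies the $j$-th clause, where a digit of level $h$ is read as an assignment to group $h$. The second bit records whether this has happened in every completed copy. The *source* is the state with $i=p=0$, first bit false and second bit true. Merge the states with $i=L$ into two states $acc$ and $rej$, according to the second bit.

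The paths from the source to $acc$ or $rej$ are exactly the digit sequences. A consistent sequence ends in $acc$ iff its assignment satisfies $\phi$.

Both $X$ and $Y$ are sums of terms each of which depends on only one position $j$ and on $p_{j-1}$ and $r_j$, that is, on one edge. So there are integers $x_e,y_e$ whose sums along a path are $X$ and $Y$. They have $O(k^2)$ bits, and $H$ can be built in time $2^{O(k)}$.

We use integer coefficients below. To make them natural, add $M(t+1)$, or $M(t^2+t+1)$ in (ii), to every edge cost, where $M$ is the largest absolute value of a coefficient. This adds the same known amount to every plan of length $l$.

*Part (i).* Give an edge $e$ of layer $i$ the cost $y_e-2x_e(t-i)$. Add a loop of cost $2t-1$ at the source, which is the initial state, and a loop of cost 0 at $acc$, which is the goal. Let $l=B^k+L$.

A plan waits for $\lambda\le B^k$ steps at cost $\lambda^2$, and then follows a sequence $\mathbf r$ to $acc$ at cost $Y-2\lambda X$. By (3), a plan of cost at most 0 exists iff $\phi$ is satisfiable. As $N=2^{O(k)}$ and $l=2^{O(k^2)}$, either of the excluded running times would decide satisfiability in time $2^{o(\nu)}$.

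*Part (ii).* Start again from $H$. Add return edges from $acc$ and $rej$ to the source, and a new cycle of $L+1$ edges of cost 0 through the source. The source is both initial state and goal, and $l=B^k(L+1)$. A plan consists of independent rounds $\lambda=0,\dots,B^k-1$ of $L+1$ steps each. At the $i$-th step of a round, $\lambda=(t-i)/(L+1)$.

Give an edge $e$ of $H$ the cost $2(y_e-2x_e\lambda)$. The return edge costs $2\lambda^2$ from $acc$ and $2\lambda^2-1$ from $rej$. By (3), a round through $H$ costs $-1$ if it follows a consistent sequence with $X=\lambda$ that falsifies $\phi$, and at least 0 otherwise. Thus $-cost^*(l)$ is the number of falsifying assignments, and $\phi$ is unsatisfiable iff a plan of cost at most $-2^{k^2}$ exists. Multiplying all costs by $(L+1)^2$ makes their coefficients in $t$ integral. The instance has size $2^{O(\sqrt\nu)}$, which proves the claim.

*Part (iii).* For any $k$, use the system of (ii) with $K=1$, but omit the cycle of cost 0. Let the return edges cost 0, and let an edge $e$ of $H$ cost $(L+1)(y_e-2x_e\lambda)$. These costs are linear in $t$ with integer coefficients.

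By (3), each consistent sequence is the unique cheapest choice in round $\lambda=X$. Every optimal plan therefore has at least $2^{k^2}$ distinct factors of length $L$. Since $n=2^{O(k)}$, this number is $n^{\Omega(\log n)}$.

At most $8n^2+n+L\le10n^2$ distinct factors of length $L$ start within one phase. Similarly, in a straight-line grammar with binary rules, every factor of length $L$ straddles the two halves of some rule, and each rule accounts for fewer than $L$ factors (cf. Charikar et al., 2005). Both bounds follow. □

**Proof of Theorem 6.1:** The states from which the planner cannot force $g$ have $V=+\infty$ at all times. Delete them, together with the edges entering them. No remaining nature state loses an edge. We have $V(g,t)=0$, and for $v\ne g$,
$$V(v,t)=\operatorname*{opt}_{e:\,v\to v'}\bigl(c_e(t+1)+V(v',t+1)\bigr),\tag{4}$$
where opt is min at planner states and max at nature states.

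*Valuations.* For large $t$, the cost of a fixed walk is a polynomial in its starting time $t$. Order polynomials by their values for large $t$, and add a least element $-\infty$.

A *positional strategy* $\mu$ selects one edge at each planner state. Let $G_\mu$ consist of these edges and all edges leaving nature states. Let $W_\mu(v)$ be the largest cost polynomial of a simple path from $v$ to $g$ in $G_\mu$, or $-\infty$ if there is none. For $W=W_\mu$ and an edge $e:v\to v'$, let $W[e]$ be the polynomial $c_e(t+1)+W(v')(t+1)$, formed with the last piece of $c_e$, or $-\infty$ if $W(v')=-\infty$. Call $\mu$ *sound* if

(a) $W[e]\le W(v)$ for every edge $e$ of $G_\mu$ leaving a state $v$;

(b) every cycle of $G_\mu$ on states with finite $W$ has an edge for which (a) is strict;

(c) $V(v,t)\le W(v)(t)$ for all $v$ and all large $t$.

A strategy that forces $g$ in the fewest steps makes $G_\mu$ acyclic, and is sound.

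*Improvement.* Let $\mu$ be sound and $W=W_\mu$. Suppose that $W[e^*]<W(u)$ for an edge $e^*$ leaving a planner state $u$. Let $\mu'$ select $e^*$ at $u$ and agree with $\mu$ elsewhere, and put $W'=W_{\mu'}$. We claim that $\mu'$ is sound, $W'\le W$, and $W'(u)<W(u)$.

The set of states with $W=-\infty$ is closed under the edges of $G_{\mu'}$, so $W'=-\infty$ on it. For an edge $e:v\to v'$ of $G_{\mu'}$ between other states, put $\rho_e=W[e]-W(v)\le0$. Every cycle of such edges has one with $\rho_e\ne0$, because it contains $e^*$ or is a cycle of $G_\mu$.

An eventually nonpositive polynomial is eventually nonincreasing. Hence we can choose $T$, beyond all piece boundaries, such that from $T$ on, (c) holds for $\mu$ and each nonzero $\rho_e$ is nonincreasing and at most $-1$. For a walk $w=e_1\cdots e_j$ of such edges from $v$ to $v'$, and $t\ge T$,
$$cost_t(w)+W(v')(t+j)=W(v)(t)+\sum_{i=1}^j\rho_{e_i}(t+i-1).\tag{5}$$
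Taking $v'=g$ gives $W'\le W$. It also gives $W'(u)<W(u)$, since every path from $u$ begins with $e^*$.

Moreover, *deleting a cycle from a walk to $g$ in $G_{\mu'}$ strictly increases its cost for $t\ge T$.* In (5), the deletion removes terms with negative sum, and moves the later terms to earlier times, where they are no smaller. So for large $t$, every walk from $v$ to $g$ in $G_{\mu'}$ costs at most $W'(v)(t)$. This proves (a) for $\mu'$. If (b) failed for a cycle through $v$, then this cycle followed by a maximal simple path from $v$ would cost the same as the path alone, a contradiction.

For (c), let $W(v)$ be finite and $t$ large. The planner follows $\mu'$ until it reaches $g$, reaches a state with $W=-\infty$, or has made $M$ steps.

- In the first case, the play costs at most $W'(v)(t)$.
- In the second case, by (c) for $\mu$, it can be completed at arbitrarily low cost.
- In the third case, it contains $\lfloor M/n\rfloor$ nonoverlapping cycles. By (5) and (c) for $\mu$, it can be completed at total cost at most $W(v)(t)-\lfloor M/n\rfloor$.

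Letting $M\to\infty$ gives $V(v,t)\le W'(v)(t)$, also when $W'(v)=-\infty$. This proves the claim.

*Part (i).* Valuations decrease, so no strategy repeats, and we reach a sound $\mu$ that has no improving edge. Let $W=W_\mu$. At a planner state $v$, every edge has $W[e]\ge W(v)$. At a nature state with finite $W(v)$, the first edge of a maximal simple path has $W[e]\ge W(v)$. For large $t$, by choosing these edges, nature ensures that every play from $v$ that reaches $g$ costs at least $W(v)(t)$. With (c), this gives $V(v,t)=W(v)(t)$ for all large $t$.

*Membership (ii).* The improvement process runs in polynomial space, since $W_\mu$ can be found by enumerating simple paths. By (a) and the preceding paragraph, the final $W$ satisfies (4) in the order of polynomials. The polynomials involved are costs of walks of length at most $n$. By Cauchy's bound, $W$ therefore satisfies (4) numerically for all $t\ge T^*$, for a computable $T^*\le2^{\mathrm{poly}(N)}$.

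Since $V$ and $W$ agree for large $t$, backward induction shows that they agree at $T^*$. Now use (4) to compute $V(\cdot,t)$ for $t=T^*-1,\dots,0$, keeping only the latest vector. Its entries have polynomial length. Plan costs are integers, so a conditional plan of cost at most $c$ from $v$ exists iff $V(v,0)\le c$.

*Hardness (ii).* The following problem is PSPACE-hard (Austin et al., 2024). Given a finite two-player game graph without dead ends, a start vertex, a set $F$ of vertices, and $\tau$ in binary, can the first player force the play to be in $F$ after exactly $\tau$ moves?

Let the first player be the planner. For each vertex $v$, add a planner state $\hat v$, and redirect all edges into $v$ to $\hat v$. Start at the copy of the start vertex. From $\hat v$, an edge of cost 0 leads to $v$. Another edge leads to $g$, at cost 0 if $v\in F$ and at cost 1 otherwise. Every original edge costs $t-2\tau-1$.

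The $i$-th original move is made at time $2i$, so the first $j$ of them cost $(j-\tau)^2-\tau^2$ in total. A play thus costs at most $-\tau^2$ iff it leaves for $g$ after exactly $\tau$ original moves, from some $\hat v$ with $v\in F$. Hence a conditional plan of cost at most $-\tau^2$ exists iff the first player wins. □
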